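# Single-Scenario M-Stationarity in Concave–Convex Pessimistic Bilevel Programming: A Necessary and Sufficient Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth pessimistic bilevel programs with regular upper-level constraints and a leader's cost that is concave in the follower's variable. The follower's problem is convex and has, at the reference parameter, a Slater point and a nonempty bounded solution set. We prove that a local solution is M-stationary for the usual Karush-Kuhn-Tucker (KKT) reformulation, with one worst-case response and one multiplier, whenever the follower's KKT system is calm at that single parameter. Neither uniqueness nor inner semicontinuity of the responses is assumed, and the value function may have jumps arbitrarily close to the solution. Calmness is automatic for linear and convex quadratic followers, whatever the smooth dependence of their coefficients on the leader's variable. It is also necessary: a given convex follower yields this rule in all bilevel programs of the class if and only if its KKT system is calm. For optimistic programs the same property holds if and only if, in addition, the follower's solution is unique. The proof replaces the convexification of subdifferentials by a fixed point argument.

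**Keywords:** pessimistic bilevel programs; two-level value functions; M-stationarity; calmness; Kakutani's theorem

**Mathematics Subject Classification:** 49J53; 90C31; 90C33; 90C46

## 1 Introduction

In a bilevel program the leader selects a point of $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$, and the follower responds with a point of

$$S(x):=\operatorname*{argmin}_{y\in\mathbb R^m}\{f(x,y)\mid g(x,y)\le0\},\qquad g=(g_1,\dots,g_p).$$

If $F(x,y)$ is the leader's cost, the optimistic and pessimistic models [2] are

$$(P_o)\quad\min_{x\in X}\ \varphi_o(x):=\min_{y\in S(x)}F(x,y),\qquad\qquad (P_p)\quad\min_{x\in X}\ \varphi_p(x):=\max_{y\in S(x)}F(x,y).$$

The maximizers in $(P_p)$ form the set $S_p(x)$ of *worst-case responses*. Put

$$\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u,$$

$$Z(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}.$$

A triple $(\bar x,\bar y,\bar u)$ with $\bar x\in X$ and $(\bar y,\bar u)\in Z(\bar x)$ is *weakly stationary* if there are $\alpha,\beta,\gamma$ such that, at this triple,

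$$\nabla_xF+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma+\nabla G^\top\alpha=0,\qquad\alpha\ge0,\quad\alpha^\top G=0,\tag{1.1}$$

$$\nabla_yF+\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0,\tag{1.2}$$

$$\beta_i=0\ \text{ if }g_i<0,\qquad\nabla_yg_i\,\gamma=0\ \text{ if }\bar u_i>0.\tag{1.3}$$

Stronger concepts restrict the multipliers on $\theta:=\{i\mid\bar u_i=g_i(\bar x,\bar y)=0\}$. *C-stationarity* requires $\beta_i\nabla_yg_i\,\gamma\ge0$ on $\theta$, and *M-stationarity* requires

$$(\beta_i>0\ \text{ and }\ \nabla_yg_i\,\gamma>0)\quad\text{or}\quad\beta_i\nabla_yg_i\,\gamma=0\qquad(i\in\theta).\tag{1.4}$$

The latter is the standard necessary condition for *minimizing* $F$ over the graph of $Z$; see [13, 18].

Dempe, Mordukhovich and Zemkoho [3] developed the corresponding theory for $(P_p)$. They treat $-\varphi_p$ as an optimistic value function and return to $\varphi_p$ through the identity $\operatorname{co}\partial(-\psi)=-\operatorname{co}\partial\psi$. This route needs Lipschitz continuity of $\varphi_p$, produces convex combinations over several responses, and reverses the signs in (1.4). They single out *KKT-type* conditions, which involve one response only, as the useful ones for computation, and derive them under inner semicontinuity. However, the qualification conditions stated in the theorems of [3, Section 4] force $S$ to be single-valued near $\bar x$, so that the two models coincide there (Remark 3.4). One of these conditions can be relaxed, as noted in [3, Section 6], but the Lipschitz requirement remains.

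The closest later result is due to Cao, Zeng, Zeng and Zhang [1]. For $F$ concave in $y$, they obtain C-stationarity of limit points of a smoothing scheme. They assume a fixed lower-level feasible set, linear independence, inner semicontinuity of $S$, and an error bound uniform in $x$. Stein and Zemkoho [16] and Parra and Salas [14] work with lifted reformulations containing a second copy of the follower's variable. Yang, Jiang and Yue [17] study convexified stationarity for Lipschitzian $\varphi_p$. For maximal value functions with *explicit* convex constraints, Guo, Ye and Zhang [6] remove the convex hull by Wolfe duality.

This paper determines when the single system (1.1)–(1.4) is necessary for $(P_p)$. We assume that the data are smooth, the upper-level constraints are regular, and $F$ is concave in $y$. The follower's problem is convex and has a Slater point and a nonempty bounded solution set at $\bar x$. In this setting we prove the following.

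(i) If the KKT system of the one convex program at $\bar x$ is calm, then a local solution $\bar x$ of $(P_p)$ is M-stationary at one worst-case response, with the *unreversed* signs (1.4). A finer sign rule also holds (Theorem 4.1).

(ii) Linear and convex quadratic followers need no further qualification. For linear followers, the pessimistic S-stationarity conditions of [3] hold as well (Corollary 4.6).

(iii) Calmness is the weakest condition on the follower's problem at $\bar x$ that guarantees even weak stationarity. For $(P_o)$ the weakest such condition is calmness together with uniqueness of the follower's solution (Theorem 5.1). In this sense the pessimistic model is the better behaved of the two.

The proof selects a direction, a response and the multipliers simultaneously by Kakutani's theorem. For minimization under complementarity constraints, Harder [7] used the Poincaré–Miranda theorem to obtain sign sets between the S- and M-types, of the kind appearing in (4.3) below. Our qualification adapts noncriticality of multipliers [9] to nonisolated solutions, and (iii) is in the spirit of Gould and Tolle [5].

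Section 2 collects the tools, and Section 3 studies the qualification. Section 4 proves the multiplier rule, and Section 5 shows its sharpness. Section 6 treats coupling constraints and discrete choices of the follower. Section 7 concludes.

## 2 Tools of Convex and Variational Analysis

We write $\mathbb B$ for the closed unit ball, and $T_\Omega(y)$ and $N_\Omega(y)$ for the tangent and normal cones to a closed convex set. A vector $\xi$ belongs to the regular subdifferential $\widehat\partial\psi(\bar x)$ if

$$\psi(x)\ge\psi(\bar x)+\xi^\top(x-\bar x)-o(\|x-\bar x\|).$$

The limiting subdifferential $\partial\psi(\bar x)$ consists of the limits of $\xi_k\in\widehat\partial\psi(x_k)$ with $(x_k,\psi(x_k))\to(\bar x,\psi(\bar x))$; see [12].

A mapping $\Psi$ is *calm* at $(\bar x,\bar z)$ if $\operatorname{dist}(z,\Psi(\bar x))\le\kappa\|x-\bar x\|$ for some $\kappa$ and all $(x,z)\in\operatorname{gph}\Psi$ near $(\bar x,\bar z)$. It is *inner semicontinuous* there if $\operatorname{dist}(\bar z,\Psi(x))\to0$ as $x\to\bar x$.

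We use three classical facts.

- A *Kakutani map*, that is, a mapping with closed graph and nonempty convex values, has a fixed point if it maps a nonempty compact convex set into itself [10].
- The distance of a point to the solution set of a consistent linear system is at most a constant times its violation of the system. The constant depends only on the matrix (Hoffman's bound [8]).
- If a differentiable convex function is constant on a convex set $\Omega$, then its gradient is constant on $\Omega$ and orthogonal to $\Omega-\Omega$; see [11].

Fix $\bar x\in X$ and put $\bar f:=f(\bar x,\cdot)$, $\bar g:=g(\bar x,\cdot)$, $\bar S:=S(\bar x)$ and $\bar Z:=Z(\bar x)$. The assumptions are as follows.

**(H1)** The mappings $F,G,f,g,\nabla_yf,\nabla_yg$ are continuously differentiable, and $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for $x\in X$.

**(H2)** The Mangasarian–Fromovitz qualification holds for $G\le0$ at $\bar x$. The system $\bar g\le0$ has a Slater point, and $\bar S$ is nonempty and bounded.

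**(H3)** $F(x,\cdot)$ is concave for $x\in X$.

Conditions (H1) and (H2) are in force throughout. Condition (H3) is mentioned whenever it is used.

**Lemma 2.1 (boundedness of KKT points).** *There is a compact convex set $B$ such that, for $x\in X$ near $\bar x$, the set $Z(x)$ is a nonempty convex subset of $B$ of the form $S(x)\times\Lambda(x)$. Relative to $X$, the follower's optimal value is continuous at $\bar x$ and $\varphi_p$ is upper semicontinuous at $\bar x$.*

**Proof.** Take a closed ball containing $\bar S$ in its interior. Moving a Slater point towards $\bar S$, we obtain an interior point $y^s$ of the ball with $\bar g(y^s)<0$ and $\bar f(y^s)<\bar f(y)$ for all feasible $y$ on the boundary sphere. By compactness these inequalities persist for $x$ near $\bar x$. By convexity, $S(x)$ is then nonempty and contained in the ball.

The set $Z(x)$ consists of the saddle points of the Lagrangian, so it is a nonempty convex product $S(x)\times\Lambda(x)$. The inequality $-u^\top g(x,y^s)\le f(x,y^s)-f(x,y)$ bounds the multipliers. The last assertions follow because $Z$ has closed graph. □

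## 3 A Qualification Condition at a Single Parameter

Put $\bar\Lambda:=\Lambda(\bar x)$. For $z=(y,u)\in\bar Z$, define

$$H(z):=\nabla_y\mathcal L(\bar x,y,u),\qquad C(y):=\{h\mid\nabla\bar f(y)^\top h=0,\ \ \nabla\bar g_i(y)^\top h\le0\text{ if }\bar g_i(y)=0\}.$$

The matrix $H(z)$ is symmetric and positive semidefinite. Our qualification is

$$\textbf{(Q)}\qquad\big[\,z=(y,u)\in\bar Z,\ \ h\in C(y),\ \ H(z)h=0\,\big]\ \Longrightarrow\ h\in T_{\bar S}(y).$$

It involves only $\bar f$ and $\bar g$, and it allows both $\bar S$ and $\bar\Lambda$ to have positive dimension.

**Proposition 3.1 (sufficient conditions).** *Each of the following implies* (Q).

(i) *$\bar g$ is affine and $\bar f(y)=\psi(Ay)+c^\top y$ with $\nabla^2\psi$ positive definite. This includes all linear and convex quadratic programs.*

(ii) *For some $\sigma>0$, all feasible $y$ near $\bar S$ satisfy $\bar f(y)\ge\bar f(\bar S)+\sigma\operatorname{dist}^2(y,\bar S)$. Moreover, either $\bar g$ is affine or the active gradients are linearly independent at each point of $\bar S$.*

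(iii) *$h^\top H(z)h>0$ for all $z=(y,u)\in\bar Z$ and $0\ne h\in C(y)$.*

**Proof.** Let $z$ and $h$ satisfy the premise of (Q). In case (i) we have $Ah=0$, so $y+th\in\bar S$ for small $t>0$.

In case (ii) there is a feasible arc $y(t)=y+th+o(t)$ with $u^\top\bar g(y(t))=0$. Expanding the Lagrangian gives $\bar f(y(t))=\bar f(y)+o(t^2)$. Hence $\operatorname{dist}(y(t),\bar S)=o(t)$.

In case (iii) we have $h=0$. □

We split the constraints as in the optimal partition of linear and quadratic programming:

$$I_-:=\{i\mid\bar g_i(y)<0\text{ for some }y\in\bar S\},\qquad I_+:=\{i\mid u_i>0\text{ for some }u\in\bar\Lambda\}.$$

These sets are disjoint. Let $I_0$ consist of the remaining indices, and put $E:=I_+\cup I_0$. By convexity we can fix $(y^\circ,u^\circ)\in\bar Z$ with $\bar g_i(y^\circ)<0$ on $I_-$ and $u_i^\circ>0$ on $I_+$. Then

$$\nabla\bar g_i(y)^\top(y^\circ-y)\le\bar g_i(y^\circ)<0\qquad\text{if }i\in I_-\text{ and }\bar g_i(y)=0.\tag{3.1}$$

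Let $L:=\operatorname{span}(\bar S-\bar S)$. The gradients $\nabla\bar f$ and $a_i:=\nabla\bar g_i$, $i\in E$, are constant on $\bar S$ and belong to $L^\perp$. Since $\mathcal L(\bar x,\cdot,u)$ vanishes on $\bar S$ for $u\in\bar\Lambda$, we have $H(z)L=\{0\}$ for all $z\in\bar Z$. Put

$$C_0:=\{h\in L^\perp\mid a_i^\top h=0\ (i\in I_+),\ \ a_i^\top h\le0\ (i\in I_0)\}.$$

Because $\nabla\bar f=-\sum_{i\in I_+}u_i^\circ a_i$ on $\bar S$, the cone $C(y)$ consists of those $h\in L+C_0$ with $\nabla\bar g_i(y)^\top h\le0$ for all active $i\in I_-$.

**Lemma 3.2 (geometry of the solution set).** *Under* (Q) *the following hold.*

(i) $\bar S=\{y\in\operatorname{aff}\bar S\mid\bar g_i(y)\le0,\ i\in I_-\}$.

(ii) *There is $\sigma>0$ with $h^\top H(z)h\ge\sigma\|h\|^2$ for all $z\in\bar Z$ and $h\in C_0$.*

**Proof.** Let $y'$ belong to the right-hand side in (i), and let $y$ be its projection onto $\bar S$. Then $y'-y\in L\cap C(y)$. By (Q) this normal vector is also tangent to $\bar S$, so $y'=y$. The opposite inclusion is clear.

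For (ii), let $h\in C_0$ and $h^\top H(z)h=0$. Then $H(z)h=0$. By (3.1), $h+t(y^\circ-y)\in C(y)\cap\ker H(z)$ for large $t$. Thus (Q) gives $h\in L$, and so $h=0$. Compactness of $\bar Z$ yields $\sigma$. □

The following linearization will be used twice. Let $x_k\in X$ and $z_k=(y_k,u_k)\in Z(x_k)$, and let $z_k^0=(y_k^0,u_k^0)$ be the projection of $z_k$ onto $\bar Z$. Suppose that $z_k\to z=(y,u)\in\bar Z$, that $t_k\downarrow0$, and that

$$(x_k-\bar x,\ y_k-y_k^0,\ u_k-u_k^0)/t_k\to(d,h,w).\tag{3.2}$$

Subtracting the KKT relations at $(\bar x,z_k^0)$ from those at $(x_k,z_k)$ gives, with derivatives taken at $(\bar x,z)$,

$$\nabla_x\mathcal L\,d+H(z)h+\sum_iw_i\nabla\bar g_i(y)=0,\tag{3.3}$$

$$s_i:=\nabla_xg_i\,d+a_i^\top h=\lim_k\frac{g_i(x_k,y_k)}{t_k}\le0\quad(i\in E),\qquad w_i=\lim_k\frac{u_{k,i}}{t_k}\ge0\quad(i\notin I_+).\tag{3.4}$$

For the same ranges of $i$ and all large $k$, complementarity yields

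$$s_i<0\ \Rightarrow\ g_i(x_k,y_k)<0=u_{k,i},\qquad\quad w_i>0\ \Rightarrow\ u_{k,i}>0=g_i(x_k,y_k).\tag{3.5}$$

We say that *the KKT system at $\bar x$ is calm* if the mapping that assigns to $(\vartheta,\tau)$ the KKT pairs of

$$\min_y\{\bar f(y)-\vartheta^\top y\mid\bar g(y)\le\tau\}\tag{3.6}$$

is calm at $((0,0),z)$ for every $z\in\bar Z$.

**Proposition 3.3 (error bound and calmness).** *Under* (Q) *there is $\kappa>0$ such that*

$$\operatorname{dist}(z,\bar Z)\le\kappa\|x-\bar x\|\qquad\text{for all }x\in X\text{ near }\bar x\text{ and all }z\in Z(x).\tag{3.7}$$

*Moreover,* (Q) *holds if and only if the KKT system at $\bar x$ is calm.*

**Proof.** Suppose that (3.7) fails. By Lemma 2.1 we obtain (3.2) with $t_k=\|z_k-z_k^0\|$, $d=0$ and $(h,w)\ne0$.

Multiplying (3.3) by $y^\circ-y\in L$ and using (3.1), (3.4) and (3.5) gives $w_i=0$ on $I_-$. By (3.5) we have $u_is_i=0$ on $E$. Hence

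$$\sum_{i\in I_+}u_i^\circ s_i=-\nabla\bar f(y)^\top h=\sum_{i\in E}u_is_i=0.$$

So $s_i=0$ on $I_+$, and $h\in L+C_0$. Also $w_is_i=0$ on $I_0$ by (3.5). Multiplying (3.3) by $h$ now gives $h^\top H(z)h=0$, whence $h\in L$ by Lemma 3.2(ii).

The projection $y_k'$ of $y_k$ onto $\operatorname{aff}\bar S$ therefore satisfies $\|y_k'-y_k\|=o(t_k)$ and $\bar g_i(y_k')\le o(t_k)$ for all $i$. By Lemma 3.2(i), moving $y_k'$ towards $y^\circ$ by a fraction $o(t_k)$ produces a point of $\bar S$. Thus $h=0$.

Now (3.3) reads $\sum_{i\in E}w_ia_i=0$. The set $\bar\Lambda$ is described by the linear system

$$u\ge0,\qquad u_i=0\ \ (i\in I_-),\qquad\nabla\bar f(y)+\sum_{i\in E}u_ia_i=0,$$

which $u_k$ violates by $o(t_k)$. Hoffman's bound gives $w=0$, a contradiction. This proves (3.7). Applying it to the family (3.6) proves calmness.

Conversely, let $z=(y,u)$ and $h$ satisfy the premise of (Q). Put

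$$\vartheta(t):=\mathcal L(\bar x,y+th,u),\qquad\tau_i(t):=\begin{cases}\bar g_i(y+th)&\text{if }\bar g_i(y)=\nabla\bar g_i(y)^\top h=0,\\0&\text{otherwise.}\end{cases}\tag{3.8}$$

These functions and their derivatives vanish at $t=0$. Every index with $u_i>0$ falls under the first case, since $h\in C(y)$. Hence $(y+th,u)$ is a KKT pair of (3.6) at $(\vartheta(t),\tau(t))$ for small $t\ge0$. Calmness gives $\operatorname{dist}(y+th,\bar S)=o(t)$, that is, $h\in T_{\bar S}(y)$. □

**Remark 3.4 (earlier qualifications).** The theorems of [3, Section 4] assume conditions $(A_1^m)$ and $(A_2^m)$ of that paper, or stronger ones. Together these say that $\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0$ has no nonzero solution satisfying (1.3) and (1.4). Taking $\gamma=0$ gives linear independence of the active gradients. Taking $\beta=0$ gives the strong second-order sufficient condition. By [15], $Z(x)$ then has an isolated point for each $x\in X$ near $\bar x$. Being convex, it is a singleton, and so $\varphi_p=\varphi_o$ there.

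## 4 KKT-Type Conditions for Pessimistic Bilevel Programs

For $z=(y,u)\in\bar Z$, let $\mathcal M(z)$ be the set of $(\beta,\gamma)$ satisfying, at $(\bar x,z)$, equation (1.2) and the following sign rule:

$$i\in I_-:\qquad\beta_i\le0,\quad\beta_ig_i=0,\quad\beta_i\nabla_yg_i\,\gamma=0,\quad\text{and }\nabla_yg_i\,\gamma\le0\text{ if }g_i=0;\tag{4.1}$$

$$i\in I_+:\qquad\nabla_yg_i\,\gamma=0,\quad\text{and }\beta_i\le0\text{ if }u_i=0;\tag{4.2}$$

$$i\in I_0:\qquad\nabla_yg_i\,\gamma\ge0,\quad\beta_i\nabla_yg_i\,\gamma\ge0.\tag{4.3}$$

This rule implies (1.3) and (1.4). For arbitrary $z=(y,u)$ we also put

$$\xi(z,\beta,\gamma):=\nabla_xF(\bar x,y)+\nabla_xg(\bar x,y)^\top\beta+\nabla_x\mathcal L(\bar x,y,u)^\top\gamma.$$

**Theorem 4.1 (single-scenario M-stationarity).** *Let $\bar x$ be a local solution of $(P_p)$, and assume* (H1)–(H3) *and* (Q). *Then there are $\bar y\in S_p(\bar x)$, $\bar u\in\Lambda(\bar x)$, $(\beta,\gamma)\in\mathcal M(\bar y,\bar u)$ and $\alpha$ satisfying* (1.1). *In particular, $(\bar x,\bar y,\bar u)$ is M-stationary.*

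The set $\mathcal M(z)$ need not be convex or bounded. We therefore generate multipliers from two coupled convex problems with uniformly bounded solutions. Conditions (H3) and (Q) are assumed in Subsections 4.1 and 4.2.

### 4.1 Construction of the Multipliers

The first problem acts in $L^\perp$. For $z\in\bar Z$, $r\in L^\perp$ and $\delta\in[0,1]^{I_0}$, let $\mathcal A(z,r,\delta)$ be the set of $(b,v)\in\mathbb R^E\times(-C_0)$ such that

$$r+H(z)v+\sum_{i\in E}b_ia_i=0,\tag{4.4}$$

$$\pi_i:=\delta_i\,a_i^\top v-(1-\delta_i)b_i\ge0,\qquad\pi_i\,a_i^\top v=0\qquad(i\in I_0).\tag{4.5}$$

For $i\in I_0$, these relations and $a_i^\top v\ge0$ imply

$$b_i\,a_i^\top v\ge0,\qquad\delta_i=1\Rightarrow a_i^\top v=0,\qquad\delta_i=0\Rightarrow b_i\le0.\tag{4.6}$$

**Lemma 4.2 (normal multipliers).** *The set $\mathcal A(z,r,\delta)$ is convex and contains an element of norm at most $\kappa_1\|r\|$, where $\kappa_1$ does not depend on $(z,r,\delta)$.*

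**Proof.** Consider the convex quadratic program

$$\min_v\ r^\top v+\tfrac12v^\top H(z)v+\tfrac12\sum_{i\in I_0:\ \delta_i<1}\frac{\delta_i}{1-\delta_i}(a_i^\top v)^2\quad\text{ s.t. }\quad v\in-C_0,\ \ a_i^\top v=0\text{ if }\delta_i=1.$$

It has a solution by Lemma 3.2(ii). Denote by $b_i$ the multipliers of the equalities $a_i^\top v=0$. For an inequality $a_i^\top v\ge0$ with $\delta_i<1$ and multiplier $m_i\ge0$, put

$$b_i:=\frac{\delta_i}{1-\delta_i}a_i^\top v-m_i.$$

All terms of (4.4) lie in $L^\perp$, so the constraint $v\in L^\perp$ contributes nothing. The KKT system is therefore exactly (4.4)–(4.5), with $\pi_i=(1-\delta_i)m_i$ for $\delta_i<1$. Hence $\mathcal A(z,r,\delta)$ is nonempty and convex.

Multiplying (4.4) by $v$ and using (4.6) gives $\|v\|\le\|r\|/\sigma$. Fix such a $v$, and choose an admissible $b$ of least $\ell^1$-norm. We claim that

$$0\notin\operatorname{co}\{\operatorname{sign}(b_i)a_i\mid b_i\ne0\}.\tag{4.7}$$

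Suppose that $\sum_it_i\operatorname{sign}(b_i)a_i=0$ for convex weights $t_i$ on the support of $b$. After multiplication by $v$, all terms of this sum are nonnegative. Thus $t_i=0$ whenever $a_i^\top v\ne0$. If $i\in I_0$ and $a_i^\top v=0$, then (4.5) only requires $(1-\delta_i)b_i\le0$. Hence the vector with entries $b_i-\varepsilon t_i\operatorname{sign}(b_i)$ is admissible for small $\varepsilon>0$. It has smaller norm, which is a contradiction.

There are finitely many sign patterns. So (4.7) gives $\chi\|b\|_1\le\|r+H(z)v\|$, with $\chi>0$ depending only on the vectors $a_i$. Since $H$ is bounded on $\bar Z$, the lemma follows. □

The second problem acts in $L$. The set $P:=S_p(\bar x)$ is compact and convex. Put

$$I_P:=\{i\in I_-\mid\bar g_i=0\text{ on }P\},$$

and fix $y^*\in P$ with $\bar g_i(y^*)<0$ for all $i\in I_-\setminus I_P$. The gradients $c:=\nabla_yF(\bar x,\cdot)$ and $a_i:=\nabla\bar g_i$, $i\in I_P$, are constant on $P$ and orthogonal to $P-P$. Define

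$$r(\lambda):=c-\sum_{i\in I_P}\lambda_ia_i,\qquad\Pi:=\{\lambda\in\mathbb R_+^{I_P}\mid r(\lambda)\in L^\perp\},$$

$$\mathcal B(v):=\{(\lambda,e)\in\Pi\times L\mid a_i^\top(v+e)\le0,\ \ \lambda_i\,a_i^\top(v+e)=0\ \ (i\in I_P)\}.$$

**Lemma 4.3 (tangential multipliers).** *The set $\Pi$ is nonempty, convex and compact. For every $v\in\mathbb R^m$, the set $\mathcal B(v)$ is convex and contains an element with $\|e\|\le\kappa_2\|v\|$, where $\kappa_2$ does not depend on $v$.*

**Proof.** By Lemma 3.2(i), $y^*$ maximizes $F(\bar x,\cdot)$ on $\operatorname{aff}\bar S$ subject to $\bar g_i\le0$, $i\in I_-$. This problem has the Slater point $y^\circ$, so its KKT conditions give $\Pi\ne\emptyset$. The vector $e^\circ:=y^\circ-y^*\in L$ satisfies $a_i^\top e^\circ<0$ on $I_P$. Thus the equation $r(\lambda)^\top e^\circ=0$ bounds $\Pi$.

The set $\mathcal B(v)$ is the primal-dual solution set of the linear program

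$$\max\{c^\top e\mid e\in L,\ \ a_i^\top(v+e)\le0\ (i\in I_P)\}.$$

Large multiples of $e^\circ$ are feasible, and $\Pi$ is the dual feasible set. So $\mathcal B(v)$ is nonempty and convex. Given a dual solution $\lambda$, the primal solutions are the feasible points with equality on the support of $\lambda$. Hoffman's bound at $e=0$, applied to the finitely many possible supports, gives $\kappa_2$. □

Put $\rho:=\kappa_1\max_{\lambda\in\Pi}\|r(\lambda)\|$. Let $\mathcal W$ be the compact convex set of all $\omega=(\delta,b,v,\lambda,e)$ with

$$\delta\in[0,1]^{I_0},\qquad\|(b,v)\|\le\rho,\qquad\lambda\in\Pi,\qquad e\in L,\quad\|e\|\le\kappa_2\rho.$$

For $z=(y,u)\in B$, let $\hat z$ be its projection onto $P\times\bar\Lambda$. Let $\Theta(x,z,\omega)$ consist of all $\omega'\in\mathcal W$ such that

$$\delta_i'\in\operatorname*{argmax}_{0\le t\le1}\ t\,\big(u_i+g_i(x,y)\big)\ \ (i\in I_0),\qquad(b',v')\in\mathcal A(\hat z,r(\lambda),\delta),\qquad(\lambda',e')\in\mathcal B(v).$$

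The defining relations are preserved under limits. Hence $\Theta$ is a Kakutani map by Lemmas 4.2 and 4.3.

Choose $R>0$ so large that

$$Ru_i^\circ\ge\rho\quad(i\in I_+),\qquad-R\,\bar g_i(y^*)\ge(1+\kappa_2)\,\rho\,\max_{y\in P}\|\nabla\bar g_i(y)\|\quad(i\in I_-\setminus I_P).\tag{4.8}$$

Finally, define the continuous map $\Phi(z,\omega):=(\beta,\gamma)$ by

$$\gamma:=v+e+R(y^*-y),\qquad\beta_i:=\begin{cases}b_i+R(u_i-u_i^\circ),&i\in E,\\-\lambda_i,&i\in I_P,\\0,&i\in I_-\setminus I_P.\end{cases}$$

**Proposition 4.4 (multiplier inequality).** *Let $t_k\downarrow0$ and $x_k\in X$ with $(x_k-\bar x)/t_k\to d$. Suppose that*

$$z_k=(y_k,u_k)\in Z(x_k),\qquad F(x_k,y_k)\ge\varphi_p(\bar x)-o(t_k),\qquad\omega_k\in\Theta(x_k,z_k,\omega_k),$$

*and that $(z_k,\omega_k)\to(z,\omega)$. Then $z\in P\times\bar\Lambda$, the pair $(\beta,\gamma):=\Phi(z,\omega)$ belongs to $\mathcal M(z)$, and*

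$$\xi(z,\beta,\gamma)^\top d\ge0.$$

**Proof.** In the limit we have $z=(y,u)\in\bar Z$ and $F(\bar x,y)\ge\varphi_p(\bar x)$. So $y\in P$ and $\hat z=z$. Consequently $(b,v)\in\mathcal A(z,r(\lambda),\delta)$ and $(\lambda,e)\in\mathcal B(v)$.

*Step 1: $(\beta,\gamma)\in\mathcal M(z)$.* We have $\gamma-v\in L$ and $\sum_{i\in E}(u_i-u_i^\circ)a_i=0$. Thus (4.4) becomes

$$r(\lambda)+H(z)\gamma+\sum_{i\in E}\beta_ia_i=0,\tag{4.9}$$

which is (1.2).

For $i\in E$ we have $a_i^\top\gamma=a_i^\top v$. Since $\beta_i=b_i$ on $I_0$, (4.3) follows from $v\in-C_0$ and (4.6). Condition (4.2) follows from $v\in-C_0$ and (4.8).

For $i\in I_P$ we have $a_i^\top\gamma=a_i^\top(v+e)$, which gives (4.1). For $i\in I_-\setminus I_P$ we have $\beta_i=0$. If such an index is active at $y$, then $\nabla\bar g_i(y)^\top(y^*-y)\le\bar g_i(y^*)$, and (4.8) gives $\nabla\bar g_i(y)^\top\gamma\le0$.

*Step 2: the inequality.* By (3.7) we may pass to a subsequence along which (3.2) holds. Put

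$$\Psi:=F-\sum_{i\in I_P}\lambda_ig_i.$$

The function $\Psi(\bar x,\cdot)$ is concave and has the gradient $r(\lambda)\in L^\perp$ at $y$. Therefore

$$\Psi(\bar x,y_k^0)\le\Psi(\bar x,y)=\varphi_p(\bar x)\le F(x_k,y_k)+o(t_k)\le\Psi(x_k,y_k)+o(t_k).$$

Dividing by $t_k$ gives $\nabla_x\Psi^\top d+r(\lambda)^\top h\ge0$. Substituting (4.9), (3.3) and the definition of $s_i$, we obtain

$$\xi(z,\beta,\gamma)^\top d\ \ge\ \sum_{i\in E}\beta_is_i-\sum_iw_i\nabla\bar g_i(y)^\top\gamma.\tag{4.10}$$

Each index contributes a nonnegative amount to the right-hand side, by (3.4) and (3.5):

- Let $i\in I_-$. Then $w_i\ge0$. If $w_i>0$, the constraint is active at $y$, so $\nabla\bar g_i(y)^\top\gamma\le0$.
- Let $i\in I_+$. Then $a_i^\top\gamma=0$ and $s_i\le0$. If $s_i<0$, then $u_i=0$, so $\beta_i\le0$.
- Let $i\in I_0$. Then $w_i\ge0\ge s_i$. If $w_i>0$, then $\delta_{k,i}=1$ for large $k$, so $a_i^\top\gamma=0$ by (4.6). If $s_i<0$, then $\delta_{k,i}=0$ for large $k$, so $\beta_i\le0$ by (4.6). □

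### 4.2 The Fixed Point Argument

We prove a localized statement. Theorem 4.1 is the case $\Omega=\mathbb R^m\times\mathbb R^p$.

**Theorem 4.5 (localized multiplier rule).** *Assume* (H1)–(H3) *and* (Q), *and let $\Omega\subset\mathbb R^m\times\mathbb R^p$ be closed and convex. Suppose that for each $\varepsilon>0$, every $x\in X$ sufficiently close to $\bar x$ admits $z=(y,u)\in Z(x)$ with*

$$\operatorname{dist}(z,\Omega)\le\varepsilon,\qquad F(x,y)\ge\varphi_p(\bar x)-\varepsilon\|x-\bar x\|.\tag{4.11}$$

*Then the conclusion of Theorem* 4.1 *holds with $(\bar y,\bar u)\in\Omega$.*

**Proof.** Put

$$D:=\{d\in\mathbb B\mid\nabla G_l(\bar x)^\top d\le0\text{ for all active }l\},$$

and take $d^\circ\in\mathbb B$ satisfying these inequalities strictly. For each $k$, choose $t_k\in(0,1/k)$ so small that all points

$$x_k(d):=\bar x+t_k(d+d^\circ/k),\qquad d\in D,$$

belong to $X$ and are covered by Lemma 2.1 and by (4.11) with $\varepsilon=1/k$. Define

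$$W_k(d):=\{z=(y,u)\in Z(x_k(d))\mid\operatorname{dist}(z,\Omega)\le1/k,\ \ F(x_k(d),y)\ge\varphi_p(\bar x)-2t_k/k\}.$$

The values of $W_k$ are nonempty by (4.11) and convex by (H3). Its graph is closed, although the graph of $S_p$ need not be.

Assign to $(d,z,\omega)\in D\times B\times\mathcal W$ all triples $(d',z',\omega')$ with

$$d'\in\operatorname*{argmin}_{d''\in D}\ \xi(z,\Phi(z,\omega))^\top d'',\qquad z'\in W_k(d),\qquad\omega'\in\Theta(x_k(d),z,\omega).$$

This is a Kakutani map of a compact convex set into itself. Let $(d_k,z_k,\omega_k)$ be a fixed point, and pass to a subsequence converging to $(d,z,\omega)$.

Proposition 4.4 applies with $x_k=x_k(d_k)$. Thus $z\in\Omega\cap(P\times\bar\Lambda)$ and $(\beta,\gamma):=\Phi(z,\omega)\in\mathcal M(z)$, and the vector $\xi:=\xi(z,\beta,\gamma)$ satisfies $\xi^\top d\ge0$. But $d$ minimizes $\xi^\top d''$ over $d''\in D$. Hence $\xi^\top d''\ge0$ on $D$, and Farkas' lemma gives $\alpha$ satisfying (1.1). □

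### 4.3 Consequences

**Corollary 4.6 (linear and quadratic followers).** *Assume* (H1)–(H3), *and let the follower solve*

$$\min_y\{\tfrac12y^\top Q(x)y+c(x)^\top y\mid A(x)y\le b(x)\},$$

*where $Q,c,A,b$ are continuously differentiable and $Q(x)$ is symmetric positive semidefinite. If $\bar x$ is a local solution of $(P_p)$, then the conclusion of Theorem* 4.1 *holds. If $Q(\bar x)=0$, the same multipliers also satisfy*

$$\beta_i\le0,\qquad\nabla_yg_i\,\gamma\le0\qquad(i\in\theta).\tag{4.12}$$

**Proof.** Condition (Q) holds by Proposition 3.1(i). A solvable linear program has a strictly complementary primal-dual solution [4], so $I_0=\emptyset$ if $Q(\bar x)=0$. Then (4.12) follows from (4.1) and (4.2). □

Condition (4.12) is the pessimistic S-stationarity of [3]. By the same argument it holds in Theorem 4.1 whenever *some* pair in $\bar Z$ is strictly complementary.

**Corollary 4.7 (subgradients without convexification).** *Let $X=\mathbb R^n$, and assume* (H1)–(H3) *and* (Q). *Then*

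$$\widehat\partial\varphi_p(\bar x)\subset\{\xi(z,\beta,\gamma)\mid z\in S_p(\bar x)\times\Lambda(\bar x),\ \ (\beta,\gamma)\text{ satisfies (1.2)–(1.4) at }(\bar x,z)\}.$$

*If $\nabla_yf$ and $g$ are affine in $(x,y)$, the same inclusion holds for $\partial\varphi_p(\bar x)$.*

**Proof.** For $x^*\in\widehat\partial\varphi_p(\bar x)$, apply Theorem 4.5 to $F(x,y)-\langle x^*,x-\bar x\rangle$, with $\Omega$ the whole space.

In the affine case the hypotheses hold at all points near $\bar x$. Let $x_k^*\in\widehat\partial\varphi_p(x_k)$ with $(x_k,\varphi_p(x_k),x_k^*)\to(\bar x,\varphi_p(\bar x),x^*)$. Along a subsequence, the associated pairs $z_k=(y_k,u_k)$ converge to some $z\in S_p(\bar x)\times\Lambda(\bar x)$.

For large $k$, conditions (1.3)–(1.4) at $(x_k,z_k)$ imply those at $(\bar x,z)$, which define a finite union of polyhedral cones. The vectors $(x_k^*,0)-\nabla F(x_k,y_k)$ lie in a fixed linear image of this union. That image is closed, so we can pass to the limit. □

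Concavity can be dropped in the following situation. Under (Q), the set $\bar S$ is a polytope whenever $\bar g$ is affine, by Lemma 3.2(i).

**Theorem 4.8 (nonconcave upper-level costs).** *Let $\bar x$ be a local solution of $(P_p)$. Assume* (H1), (H2) *and* (Q), *and let $\bar S$ be a polytope. Suppose that $S_p(\bar x)=\{\bar y\}$ or, more generally, that $S_p$ is inner semicontinuous at $(\bar x,\bar y)$ relative to $X$. Then the conclusion of Theorem* 4.1 *holds with this $\bar y$.*

**Proof.** By local optimality and Lemma 2.1, worst-case responses at $x_k\to\bar x$ accumulate only in $S_p(\bar x)$. So the first case is contained in the second.

Let $\widetilde F$ be the affine Taylor approximation of $F$ at $(\bar x,\bar y)$. Then $\bar y$ maximizes $\widetilde F(\bar x,\cdot)$ on $\bar S$, with value $\varphi_p(\bar x)$. It suffices to verify (4.11) for $\widetilde F$ and $\Omega=\{\bar y\}\times\mathbb R^p$.

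Take $x_k\to\bar x$ in $X$ with $t_k:=\|x_k-\bar x\|>0$, and $y_k\in S_p(x_k)$ with $y_k\to\bar y$. Let $y_k^0$ be the projection of $y_k$ onto $\bar S$, and put

$$\ell_k:=\varphi_p(\bar x)-\widetilde F(\bar x,y_k^0)\ge0.$$

By (3.7) and Hoffman's bound, there are maximizers $y_k^1\to\bar y$ of $\widetilde F(\bar x,\cdot)$ on $\bar S$ with $\|y_k-y_k^1\|=O(t_k+\ell_k)$. The $C^1$ function $F-\widetilde F$ is nonpositive at $(\bar x,y_k^1)$ and has zero derivative at $(\bar x,\bar y)$. Hence

$$\widetilde F(x_k,y_k)\ge F(x_k,y_k)-o(t_k+\ell_k)\ge\varphi_p(\bar x)-o(t_k+\ell_k).$$

The left-hand side equals $\varphi_p(\bar x)-\ell_k+O(t_k)$. Thus $\ell_k=O(t_k)$, and (4.11) follows. □

## 5 Sharpness and Comparison with Optimistic Programs

Fix a convex $C^2$ program $(\bar f,\bar g)$ with a Slater point and a nonempty bounded solution set $\bar S$. An *extension* of it consists of data $(F,G,f,g)$ and a point $\bar x$, in any dimension $n$, that satisfy (H1)–(H3), $f(\bar x,\cdot)=\bar f$ and $g(\bar x,\cdot)=\bar g$.

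**Theorem 5.1 (the weakest qualifications).**

(i) *Condition* (Q) *holds if and only if every extension in which $\bar x$ locally solves $(P_p)$ has an M-stationary triple $(\bar x,\bar y,\bar u)$.*

(ii) *Condition* (Q) *holds and $\bar S$ is a singleton if and only if every extension in which $\bar x$ locally solves $(P_o)$ has an M-stationary triple $(\bar x,\bar y,\bar u)$.*

*Both assertions remain true with weak stationarity in place of M-stationarity.*

**Proof.** Sufficiency in (i) is Theorem 4.1. If $\bar S$ is a singleton and $\bar x$ locally solves $(P_o)$, then

$$\varphi_p(x)\ge\varphi_o(x)\ge\varphi_o(\bar x)=\varphi_p(\bar x)$$

for $x\in X$ near $\bar x$. So Theorem 4.1 also gives sufficiency in (ii).

For necessity take $n=1$, $G(x)=-x$ and $\bar x=0$. Suppose that (Q) fails at $z=(y,u)$ and $h$. Choose $c\in N_{\bar S}(y)$ with $c^\top h=2$. With the functions (3.8), put

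$$f(x,y'):=\bar f(y')-\vartheta(x)^\top y'+x^2\|y'-y-xh\|^2,$$

$$g(x,y'):=\bar g(y')-\tau(x),\qquad F(x,y'):=c^\top y'-x.$$

For small $x>0$, the pair $(y+xh,u)$ belongs to $Z(x)$ and $f(x,\cdot)$ is strongly convex. So $S(x)=\{y+xh\}$, and

$$\varphi_o(x)=\varphi_p(x)=c^\top y+x>c^\top y=\varphi_p(0)\ge\varphi_o(0).$$

Thus $0$ locally solves both problems. However, $\nabla_x\mathcal L$ and $\nabla_xg$ vanish identically at $x=0$. Condition (1.1) therefore reads $-1-\alpha=0$ with $\alpha\ge0$, which is impossible.

Finally, suppose that $\bar S$ contains points $y^1\ne y^2$. Put

$$f:=\bar f(y')+x^2\|y'-y^2\|^2,\qquad g:=\bar g(y'),\qquad F:=(y^2-y^1)^\top y'-x.$$

Then $S(x)=\{y^2\}$ for $x>0$, and $\varphi_o(x)\ge\varphi_o(0)+\|y^2-y^1\|^2-x$. So $0$ locally solves $(P_o)$, while (1.1) fails as before. □

If $\bar f$ and $\bar g$ are polynomial or $C^\infty$, then so are these extensions. In the following examples $X$ is the whole space and $\bar x=0$.

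**Example 5.2 (discontinuous value function).** Let $f=-x_1^3y$, $g=(y-1,-y-1)$ and $F=x_1y+x_2^2(2+y)$. Then

$$\varphi_p(x)=\begin{cases}|x_1|+3x_2^2,&x_1\ge0,\\|x_1|+x_2^2,&x_1<0.\end{cases}$$

The origin is the unique solution of $(P_p)$, and $\varphi_p$ has jumps arbitrarily close to it. Corollary 4.6 applies. Equation (1.1) forces $\bar y=0$, although the follower plays $\pm1$ whenever $x_1\ne0$.

**Example 5.3 (neither S-type condition is necessary).** Let $f=\frac12(y-x)^2$, $g=-y$ and $F=2y-x$, so that $\varphi_p(x)=|x|$. The only multipliers have $\beta=\nabla_yg\,\gamma=1$. Hence (4.12) and the sign-reversed form of (1.4) both fail. These data satisfy the hypotheses of Theorem 4.7 in the preprint [3], with the option $(A_3^c)\wedge(A_1^s)$. That statement therefore needs an additional assumption.

For $f=0$, $g=(y-x,-y-1)$ and $F=y-x$, we have $\varphi_p=0$ near the origin, $\theta=\{1\}$ and $\beta_1=-1$. So the optimistic S-type condition, which asks for nonnegative multipliers on $\theta$, fails as well.

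**Example 5.4 (concavity cannot simply be omitted).** Let $x\in\mathbb R$, $y\in\mathbb R^4$, $f=\frac12y_1^2$, and

$$g=(y_4+y_1+y_2^2-x,\ \ y_4-y_1+y_3^2+x,\ \ -y_4-1),\qquad F=y_1+g_1+g_2-(y_2^2+y_3^2)^2+4x^2.$$

For small $x$, the set $S(x)$ consists of the feasible points with $y_1=0$. Condition (Q) holds because this hyperplane contains a Slater point.

There is a response with $g_1=g_2=0$ and $y_2^2+y_3^2=2|x|$, so $\varphi_p(x)\ge0=\varphi_p(0)$. Moreover $S_p(0)=\{0\}$ and $\Lambda(0)=\{0\}$. Conditions (1.1)–(1.3) give $\beta_1=\beta_2=-1$ and $\gamma_1=-1$. Then (1.4) would require $\gamma_4+\gamma_1=\gamma_4-\gamma_1=0$, which is impossible. Thus neither (H3) in Theorem 4.1 nor polyhedrality in Theorem 4.8 can be dropped.

## 6 Coupling Constraints and Discrete Choices

Consider finitely many triples $(F^j,f^j,g^j)$, $j\in J$, over the same set $X$. A superscript $j$ marks the objects associated with the $j$th triple.

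**Theorem 6.1 (one scenario for each value function).** *Let every triple satisfy* (H1)–(H3) *and* (Q) *at $\bar x$. Suppose that each $x\in X$ near $\bar x$ satisfies $\varphi_p^j(x)\ge\varphi_p^j(\bar x)$ for at least one $j\in J$. Then there are $\alpha$ and convex weights $\mu_j$ such that*

$$\sum_{\mu_j>0}\mu_j\,\xi^j(z^j,\beta^j,\gamma^j)+\nabla G(\bar x)^\top\alpha=0,\qquad\alpha\ge0,\quad\alpha^\top G(\bar x)=0,\tag{6.1}$$

*with $z^j\in S_p^j(\bar x)\times\Lambda^j(\bar x)$ and $(\beta^j,\gamma^j)\in\mathcal M^j(z^j)$ whenever $\mu_j>0$.*

**Proof.** Define $D$, $x_k(d)$ and $W_k^j(d)$ as in the proof of Theorem 4.5, with $\Omega$ the whole space. For each $d$, at least one set $W_k^j(d)$ is nonempty.

Let $\Sigma$ be the compact convex set of tuples $(\mu_j,\zeta^j)_{j\in J}$ with convex weights $\mu_j$ and $\zeta^j\in\mu_jB^j$. Let $\Sigma_k(d)$ consist of those tuples with $\zeta^j/\mu_j\in W_k^j(d)$ whenever $\mu_j>0$. Then $\Sigma_k$ is a Kakutani map. So is the mapping of $D\times\Sigma\times\prod_j(B^j\times\mathcal W^j)$ into itself given by

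$$d'\in\operatorname*{argmin}_{d''\in D}\sum_j\mu_j\,\xi^j(z^j,\Phi^j(z^j,\omega^j))^\top d'',\qquad(\mu',\zeta')\in\Sigma_k(d),$$

$$(z^j)'\in\{z\in B^j\mid\mu_jz=\zeta^j\},\qquad(\omega^j)'\in\Theta^j(x_k(d),z^j,\omega^j).$$

Take a fixed point for each $k$ and pass to a convergent subsequence. If the limit weight $\mu_j$ is positive, then $z_k^j\in W_k^j(d_k)$ for large $k$, so Proposition 4.4 applies to this $j$. Sum the resulting inequalities with the weights $\mu_j$. The limit direction minimizes the summed linear function over $D$, so Farkas' lemma gives (6.1). □

**Corollary 6.2 (two further pessimistic models).** *Let the triples with $j=1,\dots,q$ satisfy* (H1)–(H3) *and* (Q) *at $\bar x$.*

(i) *Let all triples share one lower-level problem. Suppose that $\bar x$ locally minimizes $\varphi_p^1$ on $X$ subject to $F^j(x,y)\le0$ for all $y\in S(x)$ and $j\ge2$. Then* (6.1) *holds with $J=\{1\}\cup\{j\ge2\mid\varphi_p^j(\bar x)=0\}$.*

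(ii) *Let the follower minimize $f^j(x,y)$ over all pairs $(j,y)$ with $g^j(x,y)\le0$, and let the leader's cost be $F^j(x,y)$. If $\bar x$ is a local pessimistic solution, then* (6.1) *holds with $J$ the set of indices occurring in worst-case responses at $\bar x$.*

**Proof.** In (i), the constraints outside $J$ remain satisfied near $\bar x$ by Lemma 2.1. A nearby $x\in X$ therefore either violates an active constraint or satisfies $\varphi_p^1(x)\ge\varphi_p^1(\bar x)$.

In (ii), Lemma 2.1 shows that an index which is not optimal for the follower at $\bar x$ remains nonoptimal nearby. It also shows that an index with $\varphi_p^j(\bar x)<\varphi_p(\bar x)$ keeps its value below $\varphi_p(\bar x)$. By local optimality, each nearby $x\in X$ thus admits $j\in J$ with $\varphi_p^j(x)\ge\varphi_p^j(\bar x)$.

Theorem 6.1 applies in both cases. □

Assertion (i) is a Fritz John condition. Assertion (ii) covers mixed-integer linear and convex quadratic followers with finitely many integer assignments, each satisfying (H1)–(H3). The resulting conditions contain no lower-level value function.

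## 7 Concluding Remarks

Under (H1)–(H3), the validity of KKT-type conditions for all pessimistic programs with a given follower at $\bar x$ is decided by calmness of that follower's KKT system. Nonuniqueness of the responses is no obstacle, whereas it is one for the optimistic model. The sign rule (4.1)–(4.3) also explains how the two theories fit together. The reversed signs of [3] hold on the constraints in $I_-\cup I_+$, and positive multipliers on $\theta$ are needed only for those in $I_0$.

Our results concern local solutions that are attained and do not address their existence. The construction uses the symmetry of $\nabla_y\mathcal L$ and the finiteness of the constraint system. We leave open whether the single-scenario rule extends to monotone equilibrium constraints and to semidefinite followers.
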